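# Confidence intervals for average nucleotide identity from FracMinHash when mutation rates vary along the genome: optimal width and a sharp horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** FracMinHash sketches give confidence intervals for average nucleotide identity (ANI) when every position mutates at the same rate. We determine what can be inferred when the rate varies arbitrarily from segment to segment and part of the genome has no homolog. We keep the usual assumptions of independent substitutions and no spurious matches between words of length at least $k$. For rates at most $p_0$, we first give a finite-sample confidence interval that combines sketches at several word lengths. We then let $k\to\infty$, with $m=e^{\tau k+o(k)}$ hashes and a minimum segment length that is superlinear and subexponential in $k$. When at least half of the genome is homologous, we find the exponent of the optimal worst-case interval width in closed form. It is positive exactly when
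$$\tau>\frac{\pi p_0}{\sqrt{1-p_0}} .$$
With a single rate, $\tau>\log\frac1{1-p_0}$ suffices, so rate variation raises the required sketch size to more than its $\pi$-th power. The lower bound holds for every method that examines as many locations for exact matches of length at least $k$, even adaptively and with known positions. The threshold also defines a horizon: the distribution of rates below it can be estimated, while any two rates above it become indistinguishable once a vanishing fraction of the genome is altered. When segments are much longer than $k^4$, storing flanking bases with each hash restores the single-rate threshold.

## 1 Introduction

Sketching lets biologists compare genomes without aligning them. Mash [11] converts the similarity of two MinHash sketches into a mutation rate, and FracMinHash [6] extends such comparisons to sets of very different sizes. Building on the $k$-mer statistics of Blanca et al. [1], Rahman Hera, Pierce-Ward and Koslicki [13] derived a confidence interval for the mutation rate from the FracMinHash containment index $C$. Their model has a single rate $p$, so that $\mathrm E[C]=(1-p)^k$. Later work has addressed repeats [20] and unassembled reads [15].

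Real genomes mix conserved genes, divergent genes and genes with no counterpart. Shared $k$-mers come mostly from the first group. Suppose that half of a genome mutates at rate $0.01$ and half at rate $0.15$. The mean rate is $0.08$, but at $k=21$ the estimate $1-C^{1/k}$ converges to $0.040$. A larger sketch only tightens the interval around the wrong value.

Several remedies are in use. PopPUNK [8] and Slope-SpaM [16] compare word lengths in order to separate a single rate from the homologous fraction. Criscuolo [3] applies parametric corrections to MinHash distances. FastANI [7] and skani [18] use positions to estimate identity locally. To our knowledge, none of these has a coverage guarantee under unrestricted rate variation, and no bound was known on what such methods could achieve. The sketching lower bound of [19] concerns a different quantity, the overlap of two reads.

In this paper, we answer both questions for a model in which each segment of the genome has its own unknown rate. A signed combination of ordinary FracMinHash sketches at several word lengths gives a valid interval (Theorem 2). Our main result (Theorem 3) is the exact exponent of the best worst-case width. Our interval attains it, and no method based on exact matches improves on it. We then characterize the averages of the rate profile that can be estimated at all (Theorem 4), and show that flanking bases extend the range (Theorem 5).

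**A note on techniques.** The strategy of pairing a linear estimator with a dual two-point lower bound goes back to Donoho and Liu [4]. Polyanskiy, Suresh and Wu [12] combined it with complex analysis, and we follow that plan. Our estimators are incomplete polynomials in the sense of Lorentz [10] and Saff and Varga [17], except that we constrain the coefficients rather than the degree. Brown and Grabovsky [2] found a sharp exponent for extrapolating mixtures of exponentials to the right, and observed that extrapolation to the left is impossible without further constraints. Recovering ANI from long words is an extrapolation to the left with bounded rates. We solve this extremal problem and show that it governs all exact-match data.

## 2 FracMinHash statistics under a variable-rate mutation model

### 2.1 Definitions and preliminaries

A sequence $S$ of length $L$ is turned into $S'$ by substituting position $i$ with probability $p_i$, independently over $i$. We call $(p_1,\dots,p_L)$ a *profile* if the positions are divided into

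- *segments*, which are intervals of length at least $w$ on which $p_i$ is constant, and
- *gap positions*, which have no homolog and are assigned $p_i=1$.

The boundaries and rates are unknown. Segment $a$ has length $w_a$ and *identity* $x_a$, equal to one minus its rate. A *block* is a maximal interval without gap positions. With $H=\sum_a w_a$ homologous positions and $b$ blocks, we define
$$\mathrm{ANI}=\frac{\sum_a w_ax_a}{H+b}.$$
This charges one difference per block, as gap-compressed identity does. It differs from the plain average over homologous positions by at most $1/w$. The model of [1,13] is the case of one segment.

Let $A_j$ and $B_j$ be the sets of $j$-mers of $S$ and $S'$. As in [1,13], we work in the idealized model with *no spurious matches*: for $j\ge k$, two $j$-mers coincide only if they occupy the same span in $S$ and $S'$ and that span is unmutated. For uniformly random $S$ and uniform substitutions, this fails with probability at most $2L^2 4^{-k}$. That probability vanishes when $k\ge(1+\varepsilon)\log_2L$.

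For an ideal hash function $h$ into $[0,1]$, let $\mathbf{FRAC}_s(A)=\{h(u):u\in A,\ h(u)\le s\}$. We use the counts
$$X_j=|\mathbf{FRAC}_s(A_j)\cap\mathbf{FRAC}_s(B_j)|,\qquad k\le j\le K .$$
They are unchanged if $S'$ is placed in a metagenome that shares no other $k$-mer with $S$. To a real polynomial $f(x)=\sum_{j=k}^Kc_jx^j$ we attach the statistic
$$T(f)=\frac1s\sum_{j=k}^K c_jX_j .$$
We write $\|f\|_1=\sum_j|c_j|$ and $\|f\|_I=\sup_{x\in I}|f(x)|$. Logarithms are natural unless a base is shown.

### 2.2 Mean and variance of $T(f)$

**Theorem 1.** *Let $K\le w$, and let the interval $I\subseteq[0,1]$ contain every $x_a$. Then*
$$\Big|\mathrm E[T(f)]-\sum_a w_af(x_a)\Big|\le\frac{2L}{w}\big(\|f\|_I+\|f'\|_I\big),\qquad \mathrm{Var}[T(f)]\le\|f\|_1^2\,L\Big(\frac1s+K\Big).$$

*Proof.* Deferred to Appendix A.1.

The usual containment index corresponds to $f=x^k$, which overweights conserved segments. Removing this bias requires a polynomial that has no powers below $k$ and yet is close to $1$ on $I$.

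### 2.3 Confidence interval

Fix an upper bound $p_0\in(0,1)$ on the segment rates, and put $x_0=1-p_0$ and $I=[x_0,1]$.

**Theorem 2.** *Let $K\le w$ and $0<\alpha<1$, and let $f$ have powers between $k$ and $K-1$. Set*
$$R(f)=\Big(1+\frac4w\Big)\|f-1\|_I+\frac2w\|f'\|_I+2\|f\|_1\sqrt{\frac{1/s+K}{\alpha L}} .$$
*For every profile with segment rates at most $p_0$, the interval*
$$\frac{T(xf)}{T(f)}\ \pm\ \frac{L\,R(f)}{|T(f)|}$$
*contains the ANI with probability at least $1-\alpha$. (If $T(f)=0$, we report $[0,1]$.) Also, $T(f)\ge H-L\,R(f)$ with probability at least $1-\alpha$.*

*Proof.* Deferred to Appendix A.1.

The function $R$ is convex in the coefficients and does not involve the data, so it can be minimized in advance.

## 3 The optimal width of a confidence interval

### 3.1 Preliminaries

We compare two classes of methods.

A *FracMinHash method with budget $m$* chooses scale factors $s_j$ for $j\ge k$ with $\sum_js_jL\le m$. It may apply any function to the resulting sketches of $A_j$ and $B_j$.

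An *exact-match method with budget $m$* knows all segment boundaries and gap positions. It queries positions adaptively, at most $2m$ of them in expectation. Each query reveals every maximal unmutated interval of length at least $k$ in the block containing that position. With $m=L$, such a method can see all exact matches of length at least $k$ and their coordinates.

Every FracMinHash method is an exact-match method with the same budget. Indeed, draw independent uniform values $U,U'$ for each span of each length $j\ge k$. Give its word in $S$ the hash $U$. Give its word in $S'$ the hash $U$ if the span is unmutated, and $U'$ otherwise. Only spans with $\min(U,U')\le s_j$ affect the sketches, and there are at most $2m$ of these in expectation.

From now on we work in the regime
$$k\to\infty,\qquad \frac{\log m}{k}\to\tau\in(0,\infty),\qquad m\le L,\qquad \frac wk\to\infty,\qquad \frac{\log w}{k}\to0. \tag{1}$$
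An estimator is *consistent* over a class of profiles if its error tends to zero in probability, uniformly over the class.

Let $\mathcal P(p_0)$ be the class of profiles with segment rates at most $p_0$ and $H\ge L/2$. Fix $\alpha\in(0,1/2)$. The *optimal half-width* $W$ is the infimum of all $\varepsilon$ for which some method satisfies
$$\Pr\big[|\widehat{\mathrm{ANI}}-\mathrm{ANI}|>\varepsilon\big]\le\alpha\quad\text{for every profile in }\mathcal P(p_0).$$

### 3.2 The exact exponent

For $p\in(0,1)$ and $\tau>0$, define the threshold $\tau_0(p)$ and angles $\varphi_0,\varphi_*\in[0,\pi/2)$ by
$$\tau_0(p)=\frac{\pi p}{\sqrt{1-p}},\qquad \cos\varphi_0=\frac{p}{2-p},\qquad \sin\varphi_*=\sin\varphi_0\sqrt{\max\Big(0,\,1-\frac{\tau_0(p)}{\tau}\Big)} .$$
Let
$$\gamma(\tau,p)=\frac{\tau\varphi_*}{\pi}-\log\frac{\sin(\varphi_0+\varphi_*)}{\sin(\varphi_0-\varphi_*)} . \tag{2}$$
This function is continuous. It is positive when $\tau>\tau_0(p)$ and zero otherwise (Appendix A.2).

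**Theorem 3.** *In the regime (1), for every fixed $p_0\in(0,1)$,*
$$W=\exp\big(-k\,\gamma(\tau,p_0)+o(k)\big),$$
*both for FracMinHash methods and for all exact-match methods with budget $m$. When $\gamma(\tau,p_0)>0$, the interval of Theorem 2 attains this exponent for a suitable $f$.*

*Proof.* Deferred to Appendix A.4.

For comparison, the variance formula of [13, Theorem 6] gives half-width $(m(1-p)^k)^{-1/2}e^{o(k)}$ at a single rate $p$. That interval shrinks once $\tau>\log\frac1{1-p}$. Since
$$\tau_0(p)=2\pi\sinh\Big(\frac12\log\frac1{1-p}\Big)>\pi\log\frac1{1-p},$$
rate variation requires more than the $\pi$-th power of that sketch size.

The cost is substantial even far above the threshold. For $\tau=\log2$ and $p_0=0.05$, the single-rate half-width scales as about $m^{-0.46}$, whereas (2) gives about $m^{-0.21}$.

## 4 Setting parameters: the horizon of a sketch

We now drop the upper bound on the rates and ask what a given sketch reveals. Define the *horizon* $p^*$ by $\tau_0(p^*)=\tau$, that is,
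$$p^*=\frac{\tau}{2\pi^2}\Big(\sqrt{\tau^2+4\pi^2}-\tau\Big).$$

**Theorem 4.** *Assume (1).*

**(a)** *If $\theta:[0,1]\to\mathbb R$ is continuous and is constant on $[p^*,1]$, then a FracMinHash method with budget $m$ estimates $\frac1L\sum_i\theta(p_i)$ consistently over all profiles.*

**(b)** *Let $q_0,q_1\in(p^*,1)$ be distinct. There are two random profiles, indexed by $i=0,1$, with the following properties. In profile $i$, with probability tending to one, all but a vanishing fraction of positions have rate exactly $q_i$. All other segments have rates below $\min(q_0,q_1)$. For every exact-match method with budget $m$, the total variation distance between its observations under the two profiles tends to zero.*

*Proof.* Deferred to Appendix A.5.

Thus, for continuous $\theta$, the average of $\theta(p_i)$ is consistently estimable from exact matches **if and only if** $\theta$ is constant beyond the horizon. Part (b) also gives $\liminf W\ge(p_0-p^*)/2$ whenever $p_0>p^*$.

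This failure differs from the corner case of empty intersections studied in [13]. At rate $p^*$, sketches of size $m$ still share at least $m^{1-1/\pi-o(1)}$ hashes in expectation. Just beyond the horizon, the single-rate interval is therefore very narrow, although the data cannot determine the ANI.

| Setting | $\tau$ | Lowest identity at a single rate, $e^{-\tau}$ | Horizon identity, $1-p^*$ |
|---|---|---|---|
| $k=31,\ m=5{,}000$ | 0.275 | 76.0% | 91.6% |
| $k=21,\ m=5{,}000$ | 0.406 | 66.7% | 87.9% |
| $k=21,\ m=500{,}000$ | 0.625 | 53.5% | 82.0% |
| $m=L=2^k$ | 0.693 | 50.0% | 80.2% |
| $m=L=4^k$ | 1.386 | 25.0% | 64.5% |

*Table 1: Values of the asymptotic formulas, which are not finite-sample guarantees. The last two rows involve no subsampling. Row four is the length scale at which a random genome begins to repeat $k$-mers. Row five has the largest $\tau$ compatible with all $k$-mers being distinct.*

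## 5 Flanking bases restore the single-rate threshold

The horizon arises because an exact match says little about the rate near it. Comparing bases around a seed is a familiar way to learn more [9]. Combined with inverse-probability weighting [5], it removes the factor $\pi$.

Use one word length $k$ and scale factor $s=m/L$. With every sampled $k$-mer, store the $d=k^4$ bases on each side. For a shared $k$-mer, let $Y^-$ and $Y^+$ be the fractions of agreeing bases in its two flanks, counting positions beyond the sequence ends as disagreements. Put $Y=\max(Y^-,Y^+,x_0)$ and
$$V_t=\frac1s\sum_{\text{shared sampled }k\text{-mers}}Y^{\,t-k},\qquad t=0,1 .$$

**Theorem 5.** *Assume (1) and $w/k^4\to\infty$. If $\tau>\log\frac1{1-p_0}$, then $V_1/V_0$ estimates the ANI consistently over $\mathcal P(p_0)$.*

*Proof.* Deferred to Appendix A.6.

The flanks enlarge the sketch by a factor polynomial in $k$, which leaves $\tau$ unchanged. We have not optimized their length.

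## 6 Conclusions

Confidence intervals from FracMinHash do not require a common mutation rate. In the segment model, sketches at several word lengths give valid intervals whose worst-case width has the best exponent available to any exact-match method. The cost is a shorter range of evolutionary distances, which ends where $\log m=\pi kp/\sqrt{1-p}$.

The results have limits. The optimality statements are asymptotic and worst-case, and we have not tested the intervals on data. Theorem 2 uses Chebyshev's inequality and will be conservative. The model omits repeats, indels within segments and codon periodicity. Our hard instances place one gap position between consecutive segments, so the lower bounds concern a class that allows gaps. They do not cover words shorter than $k$, spaced seeds or alignment. Theorem 5 shows that information from outside the exact matches can indeed do better.

## References

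1. A. Blanca, R. S. Harris, D. Koslicki, and P. Medvedev. The statistics of k-mers from a sequence undergoing a simple mutation process without spurious matches. *Journal of Computational Biology*, 29(2):155–168, 2022.
2. H. J. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.
3. A. Criscuolo. On the transformation of MinHash-based uncorrected distances into proper evolutionary distances for phylogenetic inference. *F1000Research*, 9:1309, 2020.
4. D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2):633–667, 1991.
5. D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685, 1952.
6. L. Irber et al. Lightweight compositional analysis of metagenomes with FracMinHash and minimum metagenome covers. *bioRxiv*, 2022.
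7. C. Jain et al. High throughput ANI analysis of 90K prokaryotic genomes reveals clear species boundaries. *Nature Communications*, 9:5114, 2018.
8. J. A. Lees et al. Fast and flexible bacterial genomic epidemiology with PopPUNK. *Genome Research*, 29:304–316, 2019.
9. C.-A. Leimeister, S. Sohrabi-Jahromi, and B. Morgenstern. Fast and accurate phylogeny reconstruction using filtered spaced-word matches. *Bioinformatics*, 33:971–979, 2017.
10. G. G. Lorentz. Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*, pages 289–302. Academic Press, 1977.
11. B. D. Ondov et al. Mash: fast genome and metagenome distance estimation using MinHash. *Genome Biology*, 17:132, 2016.
12. Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017. arXiv:1702.05574.
13. M. Rahman Hera, N. T. Pierce-Ward, and D. Koslicki. Debiasing FracMinHash and deriving confidence intervals for mutation rates across a wide range of evolutionary distances. *bioRxiv*, 2022. Journal version: *Genome Research*, 33(7):1061–1068, 2023.
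14. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
15. S. P. S. Rathore and N. Kashyap. Estimators for substitution rates in genomes from read data. arXiv:2601.07546, 2026.
16. S. Röhling et al. The number of k-mer matches between two DNA sequences as a function of k and applications to estimate phylogenetic distances. *PLoS ONE*, 15(2):e0228070, 2020.
17. E. B. Saff and R. S. Varga. The sharpness of Lorentz's theorem on incomplete polynomials. *Transactions of the AMS*, 249:163–186, 1979.
18. J. Shaw and Y. W. Yu. Fast and robust metagenomic sequence comparison through sparse chaining with skani. *Nature Methods*, 20:1661–1665, 2023.
19. I. Shomorony and G. M. Kamath. Sketching and sequence alignment: a rate-distortion perspective. arXiv:2107.04202, 2021.
20. H. Wu, A. Blanca, and P. Medvedev. A k-mer-based estimator of the substitution rate between repetitive sequences. In *WABI*, 2025.

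## A Appendix

### A.1 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $N_j$ be the number of unmutated spans of length $j$. For $j\le w$, a span meets at most two segments. Hence
$$\mathrm E[N_j]=\sum_a(w_a-j+1)x_a^j+\sum_{a\sim a'}\sum_{i=1}^{j-1}x_a^ix_{a'}^{j-i},$$
where $a\sim a'$ runs over consecutive segments with no gap between them.

Write $g[x,y]$ for the divided difference, with $g[x,x]=g'(x)$. For any polynomial $g$, define
$$\mathcal M(g)=\sum_a\big((w_a+1)g(x_a)-x_ag'(x_a)\big)+\sum_{a\sim a'}\big(x_{a'}\,g[x_a,x_{a'}]-g(x_{a'})\big).$$
Direct substitution gives $\mathcal M(x^j)=\mathrm E[N_j]$ for $1\le j\le w$, and
$$\mathcal M(x)=\sum_aw_ax_a,\qquad \mathcal M(1)=H+b. \tag{3}$$
Each of the two sums defining $\mathcal M$ has at most $L/w$ terms, so
$$\Big|\mathcal M(g)-\sum_aw_ag(x_a)\Big|\le\frac{2L}w\big(\|g\|_I+\|g'\|_I\big). \tag{4}$$

Given the mutations, $X_j\sim\mathrm{Binom}(N_j,s)$. Thus $\mathrm E[T(f)]=\mathcal M(f)$, and (4) proves the first claim. Indicators of disjoint spans are independent, so $\mathrm{Var}[N_j]\le(2j-1)L/4\le KL$. It follows that $\mathrm{Var}[X_j/s]\le L/s+KL$. The triangle inequality for standard deviations proves the second claim. ∎

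*Proof of Theorem 2.* Let $\rho$ be the ANI. By (3), $\mathcal M(x-\rho)=0$. Therefore $T(xf)-\rho T(f)$ has mean $\mathcal M\big((x-\rho)(f-1)\big)$. Since $|x-\rho|\le1$ on $I$, (4) bounds the absolute value of this mean by $L$ times the first two terms of $R(f)$. Also $\|(x-\rho)f\|_1\le2\|f\|_1$. By Theorem 1 and Chebyshev's inequality,
$$|T(xf)-\rho T(f)|\le L\,R(f)$$
with probability at least $1-\alpha$. The same argument applied to $\mathrm E[T(f)]=H+b+\mathcal M(f-1)$ gives the last claim. ∎

### A.2 The extremal problem

We use two standard facts [14]. Let $\mathbb D$ be the open unit disc.

- *Extended maximum principle.* If a subharmonic function on a bounded domain is bounded above, and has $\limsup\le0$ at all but finitely many boundary points, then it is nonpositive.
- *Riesz decomposition.* A finite nonnegative superharmonic function on $\mathbb D$ equals its greatest harmonic minorant plus $\int G(x,y)\,d\sigma(y)$, where $G(x,y)=\log\big|\frac{1-\bar yx}{x-y}\big|$. The measure $\sigma$ is positive, finite on compact sets, and zero on any open set where the function is harmonic.

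Fix $a\in(0,1)$ and $t>0$. Let $\varphi_0,\varphi_*$ be the angles of Section 3.2 for $p=1-a$ and $\tau=t$. The equation
$$\cos\varphi(x)=\frac{1-a}{1+a}\cdot\frac{1+x}{1-x}$$
defines a conformal map of $\Omega=\mathbb D\setminus[a,1)$ onto the strip $0<\mathrm{Re}\,\varphi<\pi/2$. The slit corresponds to $\mathrm{Re}\,\varphi=0$ and the unit circle to $\mathrm{Re}\,\varphi=\pi/2$. The interval $[0,a]$ corresponds to $[0,\varphi_0]$, with $\varphi(0)=\varphi_0$. Put
$$\Psi(\varphi)=\frac t\pi\,\mathrm{Re}\,\varphi-\log\left|\frac{\sin(\varphi_0+\varphi)}{\sin(\varphi_0-\varphi)}\right|,\qquad v_{t,a}(x)=\Psi(\varphi(x)).$$
We will use the identity
$$|\sin(\varphi_0\pm(\xi+iy))|^2=\sin^2(\varphi_0\pm\xi)+\sinh^2y. \tag{5}$$
It shows that $v=v_{t,a}$ extends continuously by $0$ to the slit, and by $t/2$ to the circle minus the point $1$. The function $v(x)-\log|x|$ is bounded and harmonic on all of $\Omega$.

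For real $\varphi\in[0,\varphi_0)$ we have $\Psi(0)=0$ and
$$\Psi'(\varphi)=\frac t\pi-\frac{\sin2\varphi_0}{\sin^2\varphi_0-\sin^2\varphi}.$$
This derivative is strictly decreasing. Since $2\pi\cot\varphi_0=\tau_0(1-a)$, it is positive at $0$ exactly when $t>\tau_0(1-a)$, and in that case it vanishes at $\varphi_*$. Consequently
$$\max_{[0,a]}v_{t,a}=\gamma(t,1-a)<\frac t2,\qquad\text{and}\qquad v_{t,a}<0\text{ on }[0,a)\text{ if }t\le\tau_0(1-a). \tag{6}$$
This also shows that $\gamma(t,1-a)>0$ exactly when $t>\tau_0(1-a)$.

**Lemma 1.** *Let the polynomial $F$ vanish to order at least $n\ge1$ at $0$. Suppose that $|F|\le1$ on $[a,1]$ and $|F|\le e^{nt/2}$ on the unit circle. Then $|F|\le e^{nv_{t,a}}$ on $(0,a]$.*

*Proof.* Apply the extended maximum principle on $\Omega$ to $\log|F(x)/x^n|-n\,(v_{t,a}(x)-\log|x|)$. ∎

The next lemma shows that this bound is sharp, in the form that the estimator needs.

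**Lemma 2.** *Let $\tau>\tau_0(p_0)$, $\gamma=\gamma(\tau,p_0)$ and $0<\varepsilon<\gamma$. There is a constant $C$ such that, for all large $k$, some real polynomial $f$ with powers between $k$ and $Ck$ satisfies*
$$\|f\|_{[0,1]}\le2,\qquad \|f-1\|_I+\|f'\|_I\le e^{-k(\gamma-\varepsilon)},\qquad \|f\|_1\le e^{k(\tau/2-\gamma+\varepsilon)} .$$

*Proof.* Put $\varepsilon'=\varepsilon/5$. Choose $r<1$ so close to $1$ that $a=rx_0$ satisfies $\tau>\tau_0(1-a)$ and $\gamma(\tau,1-a)\ge\gamma-\varepsilon'$. Let $v=v_{\tau,a}$. By (6), there is a compact interval $J\subset(0,a)$ of positive length on which $v\ge\gamma-2\varepsilon'$.

*Step 1: a Green potential.* For $0\le\xi\le\varphi_*$, identity (5) gives $\Psi(\xi+iy)\ge\Psi(\xi)\ge0$. Thus $v\ge0$ in a neighborhood of the slit, and $v=0$ on it. So $v$ satisfies the local sub-mean inequality there, and
$$u(x)=\frac\tau2-v(x)+\log|x|$$
is superharmonic on $\mathbb D$. It is bounded, continuous, and harmonic off the slit. It tends to $0$ at every point of the circle except possibly $1$. By the extended maximum principle, $u\ge0$ and its greatest harmonic minorant is $0$. Hence
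$$u(x)=\int_{[a,1)}G(x,y)\,d\sigma(y)$$
for a positive measure $\sigma$.

*Step 2: discretization.* The continuous functions
$$u_n(x)=\int_{[a,1-1/n]}\min(G(x,y),n)\,d\sigma(y)$$
increase to $u$. By Dini's theorem, we can fix $n$ with $u_n\ge u-\varepsilon'/2$ on $[a,r]$.

For each $k$, choose finitely many points $y_i\in[a,1-1/n]$ so that $\frac1k\sum_i\delta_{y_i}$ converges weakly to the restriction of $\sigma$ to that interval. The kernel $\min(G,n)$ is jointly continuous, and so is $G$ itself when $x\in J$. Integrals of these kernels therefore converge uniformly in $x$. For large $k$,
$$\frac1k\sum_iG(x,y_i)\ge u(x)-\varepsilon'\ \text{ on }[a,r],\qquad \frac1k\sum_iG(x,y_i)\le u(x)+\varepsilon'\ \text{ on }J .$$
Define
$$\Pi(x)=x^{k-1}\prod_i\frac{y_i-x}{1-y_ix}.$$
Then $|\Pi|\le1$ on $\mathbb D$ and $\Pi>0$ on $(0,a)$. Since $\log|x|-u=v-\tau/2$, we also have
$$|\Pi|\le a^{-1}e^{k(-\tau/2+\varepsilon')}\ \text{ on }[a,r],\qquad \Pi\ge e^{k(-\tau/2+\gamma-3\varepsilon')}\ \text{ on }J .$$

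*Step 3: integration.* Let $F(x)=\int_0^x\Pi\big/\int_0^a\Pi$. This function vanishes to order $k$ at $0$ and increases from $0$ to $1$ on $[0,a]$. The bounds on $\Pi$ give
$$|F'|,\ |F-1|=O\big(e^{-k(\gamma-4\varepsilon')}\big)\ \text{ on }[a,r],\qquad |F|=O\big(e^{k(\tau/2-\gamma+3\varepsilon')}\big)\ \text{ on }\mathbb D .$$
The map $x\mapsto rx$ sends $I$ onto $[a,r]$. By Cauchy's estimate, the $j$-th Taylor coefficient of $F(rx)$ is $O\big(r^je^{k(\tau/2-\gamma+3\varepsilon')}\big)$.

Let $f$ be the Taylor polynomial of $F(rx)$ of degree $Ck$. For a large enough integer $C$, the remainder and its derivative are at most $e^{-k\tau}$ on $[0,1]$. All three claims follow for large $k$. ∎

### A.3 Close moments give indistinguishable matches

Consider a block consisting of one segment of length $w$, whose identity is drawn from a probability measure $\nu$. Let $\mathcal R$ be its set of maximal unmutated intervals of length at least $k$. Write $P_\nu$ for the law of $\mathcal R$.

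**Lemma 3.** *Let $r\in(0,1)$ satisfy $32w^2r^k\le(1-r)^2$. Let $\nu_0,\nu_1$ be probability measures on $[0,1]$ with*
$$\nu_0(\{r\})\ge\beta,\qquad \Big|\int x^j\,d(\nu_1-\nu_0)\Big|\le\eta\,r^j\quad(k\le j\le w). \tag{7}$$
*Then $\chi^2(P_{\nu_1}\|P_{\nu_0})\le16\eta^2/\beta$.*

*Proof.* Below, $U$ and $U'$ range over families of disjoint, nonadjacent intervals of length at least $k$ in the segment. Let $\ell(U)$ be the total length of $U$. Let $e(U)\le2|U|$ be the number of positions of the segment that border its intervals. At identity $x$,
$$\Pr\nolimits_x[\mathcal R\supseteq U]=x^{\ell(U)}(1-x)^{e(U)} .$$
Expanding the last factor and using (7), the integral of this against $\nu_1-\nu_0$ is at most $\eta\,4^{|U|}r^{\ell(U)}$ in absolute value. The bound also holds for empty $U$, where the integral is zero.

Let $z=\sum_Jr^{|J|}\le w^2r^k$, summed over intervals $J$ of length at least $k$. Inclusion–exclusion gives
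$$|P_{\nu_1}(U)-P_{\nu_0}(U)|\le\eta\sum_{U'\supseteq U}4^{|U'|}r^{\ell(U')}\le\eta\,4^{|U|}r^{\ell(U)}e^{4z}\le2\eta\,4^{|U|}r^{\ell(U)} .$$

Now take identity $r$ and condition on $\mathcal R\supseteq U$. Any further member of $\mathcal R$ lies among the unconditioned positions, so one exists with probability at most $wr^k\le1/2$. Hence
$$P_{\nu_0}(U)\ge\tfrac\beta2\,r^{\ell(U)}(1-r)^{2|U|}.$$
Combining the two bounds,
$$\chi^2\le\frac{8\eta^2}\beta\sum_U\Big(\frac{16}{(1-r)^2}\Big)^{|U|}r^{\ell(U)}\le\frac{8\eta^2}\beta\exp\Big(\frac{16z}{(1-r)^2}\Big)\le\frac{16\eta^2}\beta .\qquad∎$$

The *random profile generated by $\nu$* has $N=\lfloor L/(w+1)\rfloor$ segments of length $w$, each followed by one gap position. Any leftover positions are gaps. The identities are drawn independently from $\nu$. For the rest of the paper, set
$$\eta=\frac1{k^2\sqrt m}=e^{-k\tau/2+o(k)},\qquad \beta=\frac1k .$$

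**Lemma 4.** *Assume (1), fix $r\in(0,1)$, and let $\nu_0,\nu_1$ satisfy (7). For any exact-match method with budget $m$, the total variation distance between its observations under the profiles generated by $\nu_0$ and $\nu_1$ is $O(1/k)$.*

*Proof.* Lemma 3 applies for large $k$ because $w=e^{o(k)}$. The blocks are independent and identically distributed. However the method chooses them, the answers for newly queried blocks can therefore be read from a list of independent samples of $P_{\nu_i}$.

By Markov's inequality, more than $km$ entries are needed with probability at most $2/k$. The $\chi^2$-divergence between the two laws of the first $km$ entries is at most
$$(1+16\eta^2/\beta)^{km}-1\le e^{16/k^2}-1 .$$
Total variation is at most the square root of this divergence. ∎

To construct such measures, we use duality.

**Lemma 5.** *Let $\mathcal V$ be a space of real polynomials $f=\sum_jc_jx^j$ of degree at most $w$. For $x_0<r<1$, put*
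$$\|f\|_*=\|f\|_{[x_0,r]}+\eta\sum_{j=k}^w|c_j|r^j .$$
*Suppose that a linear functional satisfies $|\Lambda(f)|\le\Gamma\|f\|_*$ on $\mathcal V$. Then there are a signed measure $\mu$ on $[x_0,r]$ with total variation norm $\|\mu\|\le\Gamma$, and numbers $|e_j|\le\Gamma\eta r^j$, such that*
$$\Lambda(f)=\int f\,d\mu+\sum_{j=k}^we_jc_j\qquad(f\in\mathcal V).$$

*Proof.* Embed $\mathcal V$ in $C[x_0,r]\oplus\mathbb R^{w-k+1}$ by $f\mapsto(f,(c_j)_{j=k}^w)$, with the indicated norm. Extend $\Lambda$ by the Hahn–Banach theorem, and represent the first component of the extension by a measure. ∎

### A.4 Proof of Theorem 3

Write $\gamma=\gamma(\tau,p_0)$. By Section 3.1, it suffices to prove the upper bound for FracMinHash methods and the lower bound for exact-match methods.

**Upper bound.** If $\gamma=0$, use $W\le1$. Otherwise fix $\varepsilon\in(0,\gamma)$ and take $f$ from Lemma 2. Let $K=Ck+1$, which is at most $w$ for large $k$. Let $s=m/(KL)$, which respects the budget. Since $m\le L$, we have $(1/s+K)/L\le2K/m$. Therefore
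$$R(f)\le e^{-k(\gamma-\varepsilon)+o(k)} .$$
Apply both statements of Theorem 2 at level $\alpha/2$. As $H\ge L/2$, the error of $T(xf)/T(f)$ is at most $R(f)/(1/2-R(f))$ with probability at least $1-\alpha$. Now let $\varepsilon\to0$.

**Lower bound.** Fix $\varepsilon>0$ with $\gamma+\varepsilon<\tau/2$, which is possible by (6). Choose $t>\tau$ and $r<1$ so that $a=x_0/r^3<1$ and $\gamma':=\gamma(t,1-a)<\gamma+\varepsilon$. Let
$$\mathcal V=\mathrm{span}\{1,x,x^k,x^{k+1},\dots,x^w\},\qquad \Gamma=e^{k(\gamma+\varepsilon)} .$$
We claim that, for large $k$, the coefficient of $x$ satisfies
$$|c_1|\le\Gamma\|f\|_*\qquad(f\in\mathcal V). \tag{8}$$

To prove this, suppose that $\|f\|_*=1$ and set
$$g(x)=f(r^3x)-(1+r)f(r^2x)+rf(rx)=\sum_jc_jr^j(1-r^j)(r-r^j)\,x^j .$$
The terms $j=0,1$ vanish, so $g$ has a zero of order at least $k$ at the origin. On the unit circle, $|g|\le1/\eta\le e^{(k-2)t/2}$ for large $k$. On $[a,1]$, all three arguments of $f$ lie in $[x_0,r]$, so $|g|\le4$. Applying Lemma 1 and (6) to $a^2g(x)/(4x^2)$ gives
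$$|g(x)|\le4a^{-2}x^2e^{k\gamma'}\qquad(0\le x\le a).$$

Let $D(y)=(f(y)-f(ry))/y$. Then $D(y)\to(1-r)c_1$ as $y\to0$, and $g(x)=r^2x\,\big(D(rx)-D(r^2x)\big)$. Telescoping over $x=r^na$ yields
$$D(ra)-(1-r)c_1=\sum_{n\ge0}\frac{g(r^na)}{r^{n+2}a}=O(e^{k\gamma'}),$$
with a constant depending only on $r$ and $x_0$. Both $ra$ and $r^2a$ lie in $[x_0,r]$, so $|D(ra)|\le2/x_0$. This proves (8).

Apply Lemma 5 to $\Lambda(f)=c_1$, and let $\Delta=\mu/\Gamma$. This is a signed measure on $[x_0,r]$ with
$$\|\Delta\|\le1,\qquad \int d\Delta=0,\qquad \int x\,d\Delta=\frac1\Gamma,\qquad \Big|\int x^jd\Delta\Big|\le\eta r^j\quad(k\le j\le w).$$
Write $\Delta=\Delta_+-\Delta_-$ for its Jordan decomposition. The probability measures
$$\nu_1=\Delta_++\big(1-\tfrac12\|\Delta\|\big)\delta_r,\qquad \nu_0=\Delta_-+\big(1-\tfrac12\|\Delta\|\big)\delta_r$$
satisfy (7). For large $k$, the profiles that they generate lie in $\mathcal P(p_0)$.

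The ANI of such a profile is $w/(w+1)$ times the mean of $N$ independent identities. Its expectations under $\nu_0$ and $\nu_1$ differ by at least $3/(4\Gamma)$. Its standard deviation is at most $N^{-1/2}\le e^{-k\tau/2+o(k)}=o(1/\Gamma)$.

Suppose that a method had error at most $1/(8\Gamma)$ with probability at least $1-\alpha$ on every profile in $\mathcal P(p_0)$. Choosing the nearer of the two expectations would then distinguish $\nu_0$ from $\nu_1$, with each error probability at most $\alpha+o(1)$. Since $\alpha<1/2$, this contradicts Lemma 4. Hence $W\ge\frac18e^{-k(\gamma+\varepsilon)}$ for large $k$, and we let $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 4

**(a)** After subtracting a constant, we may assume that $\theta=0$ on $[p^*,1]$. Gap positions then contribute nothing. With $\psi(x)=\theta(1-x)$, the target is $\frac1L\sum_aw_a\psi(x_a)$.

Suppose first that $\psi$ vanishes on $[0,x_0+\kappa]$, where $\kappa>0$ and $x_0=1-p_0$ for some $0<p_0<p^*$. Then $\gamma=\gamma(\tau,p_0)>0$. Take $f$ from Lemma 2 with $\varepsilon=\gamma/4$. Let
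$$Q(x)=\sum_{i=0}^n\psi(i/n)\binom ni x^i(1-x)^{n-i},\qquad n=\Big\lfloor\frac{k\gamma}{4\log3}\Big\rfloor,$$
be the Bernstein polynomial of $\psi$. It converges uniformly to $\psi$, and it satisfies $\|Q'\|_{[0,1]}=O(n)$ and $\|Q\|_1=O(3^n)$. By Hoeffding's inequality, $|Q|=O(e^{-2n\kappa^2})$ on $[0,x_0]$.

The product $fQ$ has powers between $k$ and some $K=O(k)$. It has three further properties.

- It converges uniformly to $\psi$ on $[0,1]$. Indeed, $f\to1$ on $[x_0,1]$, while $|f|\le2$ and $Q\to0$ on $[0,x_0]$.
- Its derivative is $O(k)$ on $[0,1]$. The term $fQ'$ is $O(k)$, and $f'Q\to0$ on $[x_0,1]$. On $[0,x_0]$, Markov's inequality for polynomials gives $|f'|\le2K^2\|f\|_{[0,1]}\le4K^2$, and $Q$ is exponentially small.
- Its coefficients satisfy $\|fQ\|_1\le\|f\|_1\|Q\|_1=O(e^{k(\tau-\gamma)/2})$.

Apply Theorem 1 on $[0,1]$ with $s=m/(KL)$. The estimator $T(fQ)/L$ has bias $o(1)+O(k/w)$ and standard deviation at most $e^{-k\gamma/2+o(k)}$, uniformly over profiles. It is therefore consistent.

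A general $\psi$ is a uniform limit of functions of this special kind. Letting the approximation improve slowly enough with $k$ completes the proof.

**(b)** Choose $p_0$ with $p^*<p_0<\min(q_0,q_1)$, and put $x_0=1-p_0$. Since $\tau<\tau_0(p_0)$, we can choose $t>\tau$ and $r<1$ such that $a=x_0/r<1$ and $t<\tau_0(1-a)$. Let $y_i=1-q_i\in(0,x_0)$. By (6), there is $\kappa>0$ with $v_{t,a}(y_i/r)\le-\kappa$ for $i=0,1$.

Let $\mathcal V=\mathrm{span}\{x^k,\dots,x^w\}$, and take $f\in\mathcal V$ with $\|f\|_*=1$. Then $|f(rx)|\le1$ on $[a,1]$. On the unit circle, $|f(rx)|\le1/\eta\le e^{kt/2}$ for large $k$. Lemma 1 gives $|f(y_i)|\le e^{-\kappa k}$.

By Lemma 5, there are signed measures $\mu_i$ on $[x_0,r]$ with
$$\|\mu_i\|\le e^{-\kappa k},\qquad \Big|y_i^j-\int x^jd\mu_i\Big|\le e^{-\kappa k}\eta r^j\quad(k\le j\le w).$$
Define
$$\Delta=\frac{\delta_{y_1}-\mu_1}{1-\int d\mu_1}-\frac{\delta_{y_0}-\mu_0}{1-\int d\mu_0}.$$
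This measure has total mass zero. For large $k$, its $j$-th moment is at most $\eta r^j$ in absolute value for $k\le j\le w$. Its positive and negative parts differ from $\delta_{y_1}$ and $\delta_{y_0}$ by $O(e^{-\kappa k})$ in total variation.

Put $Z=\frac12\|\Delta\|+\frac2k$, which lies in $[1,2]$ for large $k$. Let
$$\nu_1=\frac{\Delta_++\frac2k\delta_r}Z,\qquad \nu_0=\frac{\Delta_-+\frac2k\delta_r}Z .$$
These are probability measures that satisfy (7). Moreover $\nu_i(\{y_i\})=1-O(1/k)$, and the rest of $\nu_i$ lies on $[x_0,r]$. Gap positions form a vanishing fraction of the profiles that they generate. These profiles thus have the stated form, and Lemma 4 shows that they are indistinguishable. ∎

### A.6 Proof of Theorem 5

For each span $i$ of length $k$, define $Y_i$ from its flanks as in Section 5. Let $Z_i=Y_i^{t-k}$ if the span is unmutated, and $Z_i=0$ otherwise. Then $0\le Z_i\le x_0^{-k}$, and $V_t=s^{-1}\sum_i\xi_iZ_i$ for independent $\mathrm{Bernoulli}(s)$ variables $\xi_i$.

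Mutations in the flanks are independent of those in the span. By Hoeffding's inequality, a flank inside a segment of identity $x$ has agreement fraction within $k^{-5/4}$ of $x$, except with probability at most $2e^{-2k^{3/2}}=o(x_0^k)$. If the span and both flanks lie in that segment, it follows that
$$\mathrm E[Z_i]=x^k\,\mathrm E[Y_i^{t-k}]=x^t+o(1),$$
uniformly over $x\in[x_0,1]$.

Spans containing a gap position contribute zero. There are $O(Ld/w)=o(L)$ remaining spans, and each meets at most two segments. Let $x$ be the largest identity among the segments that such a span meets. Since $w\ge2d+k$ for large $k$, one of its flanks lies entirely in a segment of identity $x$. Therefore
$$\mathrm E[Z_i]\le x^k(x-k^{-5/4})^{-k}+o(1)=O(1).$$
Summing over all spans gives $\mathrm E[V_t]=\sum_aw_ax_a^t+o(L)$.

Finally, $\mathrm E[Z_iZ_{i'}]\le x_0^{-k}\,\mathrm E[Z_i]=O(x_0^{-k})$ for all $i,i'$. The variables $Z_i$ and $Z_{i'}$ are independent when $|i-i'|\ge2d+k$. Hence
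$$\mathrm{Var}[V_t]=O\big(Lx_0^{-k}(1/s+d)\big)=O\big(L^2d\,x_0^{-k}/m\big)=o(L^2),$$
because $\tau>\log(1/x_0)$. As $H\ge L/2$, the ratio $V_1/V_0$ differs from $\sum_aw_ax_a/H$ by $o(1)$ in probability, uniformly over $\mathcal P(p_0)$. The latter quantity is within $1/w$ of the ANI. ∎
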